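# Composing, Easy and Hard: On the Learnability of Mechanism Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor assembled from known noisy mechanisms can be learned from few examples, because only its wiring is unknown. We ask which libraries of mechanisms also allow it to be learned in polynomial time. Dalmau (1999) answered this for deterministic Boolean gates. We settle the question for stochastic gates. Over a binary vocabulary there is a complete dichotomy: four explicit families of libraries are learnable, and every other library is at least as hard as the junta problem. In particular, a strictly positive library is tractable only if all its mechanisms are affine. Over general finite vocabularies, no computable classification exists. Learnability from statistical queries is undecidable unconditionally, and polynomial-time learnability is undecidable if juntas are hard. We also obtain dichotomies over every vocabulary for libraries with a random selector, and for deterministic libraries with an operation that behaves like subtraction.

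## 1 Introduction

A learner facing a new task often knows the parts from which the task is built, but not how they are connected. Jalaldoust and Bareinboim (2025) make this the basis of a theory of domain adaptation. They describe the target predictor as a circuit of noisy mechanisms learned from source data, with the intermediate positions summed out. Enumerating the wirings and comparing them on held-out data gives a guarantee governed by the size of the circuit. The enumeration takes exponential time. Whether a faster learner exists depends on which mechanisms are available, a question that their paper does not study.

For deterministic Boolean gates the answer is classical. Using the lattice of Post (1941), Dalmau (1999) showed that circuits over a gate basis are learnable if the gates are all conjunctions, all disjunctions or all parities, and are cryptographically hard otherwise. This leaves open stochastic gates and larger vocabularies. In the first direction, Schapire (1994) learned certain noisy read-once formulas under product distributions. In the second, Gavaldà et al. (2006) obtained partial classifications for finite monoids. We know of no general classification in either direction. Further work is discussed in Appendix B.

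The deterministic argument does not extend to noise. Post's lattice does not describe stochastic gates, and very noisy gates cannot reliably simulate a cryptographic circuit (Evans and Schulman, 1999). We adopt the circuit model of Jalaldoust and Bareinboim, in which hidden positions turn a library into new conditional laws, at a price measured by circuit size. We build mechanisms whose probabilities are tuned to exponential precision, so that the wiring leaves no low-order trace. Like them, we use selection among candidate predictors, which we apply to lists of polynomial length. We make three contributions.

1. **A dichotomy for binary libraries** (Section 3). Every finite library of stochastic Boolean gates either lies in one of four learnable families or is hard (Theorem 3.2). The corresponding classification for statistical queries is unconditional.
2. **Undecidability for larger vocabularies** (Section 4.1). No algorithm can read the probability tables of a library and decide whether it is efficiently learnable (Theorem 4.2).
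3. **Dichotomies under additional structure** (Section 4.2). We classify, over any vocabulary, the libraries with a random selector and the deterministic libraries with a Mal'cev operation.

**Preliminaries.** The vocabulary $\mathcal V$ is a finite set. For $z\in\{\pm1\}^n$, write $\chi_S(z)=\prod_{i\in S}z_i$.

**Definition 1.1 (Library and circuit).** A *mechanism* is a Markov kernel from $\mathcal V^a$ to $\mathcal V$, for some $a\ge0$. A *library* $\mathcal B$ is a finite set of mechanisms. A *circuit* $C$ of size $L$ starts with $n$ covariates and adds $L$ positions. Each new position applies a mechanism of $\mathcal B$ to earlier positions, using fresh randomness. One position is the label $Y$, and $P_C(\cdot\mid x)$ is its law given the covariates. □

The library is fixed. A learner receives $n,L,\epsilon$ and independent examples $(X,Y)$ from an unknown circuit of size at most $L$. The law of $X$ on $\mathcal V^n$ is arbitrary. With probability at least $2/3$, the learner must return a predictor $\mu:\mathcal V^n\to[0,1]^{\mathcal V}$ with
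$$\operatorname{err}(\mu):=\mathbb E\,\|\mu(X)-P_C(\cdot\mid X)\|_2^2\le\epsilon .$$
This is the probabilistic-concept model of Kearns and Schapire (1994). The predictor need not be a circuit.

We call $\mathcal B$ *learnable* if training and prediction take time $\operatorname{poly}(n,L,1/\epsilon)$. It is *SQ-learnable* if this can be done using only statistical queries, that is, expectations of bounded functions of $(X,Y)$ answered to inverse-polynomial tolerance (Kearns, 1998).

A $k$-junta is a function $\{\pm1\}^n\to\{\pm1\}$ with at most $k$ relevant coordinates. Our only complexity assumption is the following.

**Junta hypothesis.** There is no constant $c$ such that, for every $k$, the relevant coordinates of a $k$-junta can be found from uniform examples in randomized time $O_k(n^c)$.

The algorithms we know of take time $n^{\Omega(k)}$ (Mossel et al., 2004; Valiant, 2015).

## 2 Hiding the Wiring

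We begin with a library that is easy without noise and becomes hard with it.

**Example 2.1 (Two noisy conjunctions).** Suppose a gate outputs 1 with probability $c\,x_1x_2$. Every circuit then accepts with probability $c'\prod_{i\in S}x_i$, and positive examples eliminate the irrelevant covariates.

Now let the gate compute AND and flip its answer with probability $\eta\in(0,\frac12)$. It accepts with probability $H(p,q)=\eta+(1-2\eta)pq$. If the covariates include bits $a,b$ and their negations, then
$$H\big(H(a,b),H(\bar a,\bar b)\big)=\begin{cases}\eta+(1-2\eta)\,\eta(1-\eta)&a=b,\\ \eta+(1-2\eta)\,\eta^2&a\ne b.\end{cases}$$
Three noisy conjunctions have produced a noisy parity. For uniform $a,b$, neither bit alone is correlated with the label. □

To formalize this, let an *encoder* be a kernel $E$ from $\{\pm1\}$ to some $\mathcal V^m$ with $E(\cdot\mid+1)\ne E(\cdot\mid-1)$. It turns each bit $Z_i$ independently into a block $X_i$ of covariates.

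An $(S,\beta)$-*parity source* is a pair $(Z,\xi)$ with $Z$ uniform on $\{\pm1\}^n$, $\xi\in\{\pm1\}$ and $\mathbb E[\xi\mid Z]=\beta\chi_S(Z)$. Given distributions $Q_+,Q_-$ on $\mathcal V$, encode $Z$ as $X$ and draw $Y\sim Q_\xi$. Denote the law of $(X,Y)$ by $P_S$.

**Definition 2.2 (Hard library).** A library is *hard* if one of the following holds for some encoder $E$.

- **(H1)** $E$ is deterministic. For every $k$ there are symbols $o_+\ne o_-$ such that, for every $f:\{\pm1\}^k\to\{\pm1\}$, some circuit always outputs $o_{f(z)}$ on the encoding of $z$.
- **(H2)** For every $k\ge1$ and $\beta\in(0,1]$ there are $Q_+\ne Q_-$ with the following property. For all $n$ and all $k$-sets $S\subseteq[n]$, some circuit of size $O_{k,\beta}(n)$ satisfies $\|P_C(\cdot\mid x)-P_S(\cdot\mid x)\|_1\le2^{-n}$ on the support of $X$. □

**Proposition 2.3 (Consequences of hardness).** A hard library is not SQ-learnable, even with unlimited computation between queries. Under the junta hypothesis it is not learnable. □

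Proofs are deferred to Appendix A.

## 3 Binary Libraries

Let $\mathcal V=\{0,1\}$. We identify a mechanism with the multilinear polynomial $g$ that gives its probability of outputting 1.

**Definition 3.1 (Four families).** A binary library is

- *linear* if every $g$ has degree at most one;
- *conjunctive* if every $g$ has the form $c\prod_{i\in I}x_i$;
- *disjunctive* if every $g$ has the form $1-c\prod_{i\in I}(1-x_i)$;
- *of parity type* if every $g$ is a deterministic affine function over $\mathbb F_2$ or the constant $\frac12$.

Here $c\in[0,1]$ and $I$ may depend on $g$, and $I$ may be empty. □

In each family, regression, elimination or linear algebra replaces the exponential list of wirings by a short list of predictors. Every other library is hard.

**Theorem 3.2 (Binary dichotomy).** Let $\mathcal B$ be a finite binary library with arbitrary real probabilities.

1. If $\mathcal B$ lies in one of the four families, it is learnable. Otherwise it is hard.
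2. $\mathcal B$ is SQ-learnable if and only if it is linear, conjunctive or disjunctive. □

The cancellation in Example 2.1 depends on the symmetry $H(p,q)=H(q,p)$. A general library has no symmetric gate, and a fixed asymmetry, however small, can expose the wiring. The main step of the proof constructs a symmetric gate.

Chains of unary mechanisms produce hidden coins whose biases form a Cantor-like set. Combining enough such coins fills an interval of biases. We then use these coins to adjust the two arguments of a nonlinear gate until it is symmetric. The construction fails only if there is no strictly contracting unary map, or if all unary maps share a fixed point. We treat those cases directly.

The result is simplest under strict positivity, which is the setting of Jalaldoust and Bareinboim. In the last three families, every nonconstant mechanism takes the value 0 or 1 somewhere. This gives the following.

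**Corollary 3.3 (Positive libraries).** Suppose all entries of all tables lie in $(0,1)$. Then $\mathcal B$ is learnable if it is linear, and hard otherwise. □

Thus one nonzero interaction term makes a positive library hard, at any noise level. Theorem 3.2 also makes circuits over the single noisy-OR gate $1-(1-wp)(1-wq)$ hard for every $0<w<1$.

## 4 Larger Vocabularies

### 4.1 No computable classification

The conditions of Definition 3.1 can be read from the tables. With more symbols, learnability can depend on which probabilities arbitrarily long chains of mechanisms can generate.

**Example 4.1 (A count that can be masked).** Suppose the label is sometimes a noisy parity of $\ell$ unknown covariates. At other times, marked by a flag, it is one of those covariates chosen uniformly. Regression on the flagged examples recovers the number of ones, and hence the parity.

Now flip the flagged bit with a hidden coin of bias $\theta$. The regression signal is multiplied by $1-2\theta$. Learning stays easy while $\theta$ is bounded away from $\frac12$. At $\theta=\frac12$, only the noisy parity remains. □

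Letting a probabilistic automaton generate the coin gives our second main result.

**Theorem 4.2 (Undecidability).** Given a finite vocabulary and a library with rational tables, it is undecidable whether the library is SQ-learnable. Under the junta hypothesis, it is also undecidable whether the library is learnable. □

The second statement needs some assumption. If $\mathsf P=\mathsf{PSPACE}$, exhaustive search makes every rational library learnable.

### 4.2 Two dichotomies that remain

The *selector* is the mechanism that returns one of its two arguments uniformly at random. The *degree* of a circuit is the least $D$ such that $x\mapsto P_C(\cdot\mid x)$ is a sum of functions of at most $D$ covariates each.

**Proposition 4.3 (Libraries with a selector).** A library containing the selector is SQ-learnable if its circuits have bounded degree. Otherwise it is hard. □

A *Mal'cev operation* satisfies $m(a,b,b)=m(b,b,a)=a$. An example is $a-b+c$. A deterministic library makes $\mathcal V$ a finite algebra, and we use nilpotence in the sense of commutator theory.

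**Proposition 4.4 (Libraries with a Mal'cev operation).** Suppose some circuit over a deterministic library computes a Mal'cev operation. The library is learnable if its algebra is a direct product of nilpotent algebras of prime-power order. Otherwise it is hard. □

For example, circuits over a finite group are learnable if the group is nilpotent, and hard otherwise. Proposition 4.4 follows quickly from existing structure theorems, which we state in its proof.

## 5 Conclusions

The size of a circuit controls how many examples are needed to learn it, and the library controls how much computation is needed. For binary stochastic mechanisms, the tractable libraries form four explicit families. For general finite vocabularies, they cannot be recognized by any algorithm. Whether deterministic libraries admit an effective classification over all vocabularies remains open.

## A Proofs

The upper bounds use three standard tools. All tests, features and regions below are efficiently computable.

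**Lemma A.1.** The following tasks can be done in polynomial time with statistical queries.

- **(a) Selection.** From a polynomial list of predictors, choose one whose error is within $\epsilon$ of the best.
- **(b) Regression.** Suppose $\Pr(Y\in A\mid x)=w\cdot\phi(x)$ on a known region $G$. Assume there are polynomially many features in $[0,1]$ and a polynomial bound on $\|w\|_1$. Find $\hat w$ with $\mathbb E[1_G\,((\hat w-w)\cdot\phi)^2]\le\epsilon$.
- **(c) Elimination.** Suppose a known event $F$ about $(X,Y)$ implies that $X$ passes every test in an unknown subset $I$ of $n$ given tests. Find $\hat I\supseteq I$ with $\Pr(F\text{ and }X\text{ fails a test in }\hat I)\le\epsilon$.

*Proof.* (a) If $e_Y$ is the indicator vector of the label, $\mathbb E\|\mu(X)-e_Y\|^2$ equals $\operatorname{err}(\mu)$ plus a constant. Query it for each candidate.

(b) The quantity to be bounded is the excess value of the convex quadratic $v\mapsto\mathbb E[1_G(v\cdot\phi-1_{Y\in A})^2]$. Each gradient coordinate is a statistical query. Projected gradient descent on a ball of polynomial radius tolerates inverse-polynomial gradient errors.

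(c) Query $\Pr(F\text{ and }X\text{ fails test }i)$ with tolerance $\tau=\epsilon/(2n)$, and keep $i$ if the answer is at most $\tau$. Apply a union bound. □

### A.1 Proof of Proposition 2.3

**An accurate predictor reveals $S$.** Fix $k,\beta,Q_\pm$ as in (H2). Put $\bar Q=(Q_++Q_-)/2$, $R=(Q_+-Q_-)/2$ and $\psi(x_i)=\mathbb E[Z_i\mid X_i=x_i]$. The variables $\psi(X_i)$ are independent, with mean zero and variance $v>0$. Moreover,
$$P_S(\cdot\mid x)=\bar Q+\beta R\prod_{i\in S}\psi(x_i).\tag{1}$$

Let $X^{(i)}$ be $X$ with block $i$ resampled, and set $J_i(\mu)=(\mathbb E\|\mu(X)-\mu(X^{(i)})\|^2)^{1/2}$. By (1), $J_i(P_S)$ is zero for $i\notin S$, and equals $\omega:=\beta\|R\|\sqrt{2v^k}$ for $i\in S$.

Suppose $\operatorname{err}(\mu)\le(\omega/16)^2$ and $2^{-n}\le\omega/16$. Then $\mu$ is within $\omega/8$ of $P_S$ in $L^2$. Hence $J_i(\mu)\ge3\omega/4$ on $S$ and $J_i(\mu)\le\omega/4$ elsewhere. So $\mu$ determines $S$, and $O_{k,\beta}(n\log n)$ evaluations recover $S$ with high probability.

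**Statistical queries.** We follow Kearns (1998) and Blum et al. (1994). We need only the case $\beta=1$ of (H2), which also holds under (H1).

Averaging a $[-1,1]$-valued query over the encoder and the label channel gives a function $\phi_0(Z)+\xi\phi_1(Z)$ with $|\phi_1|\le1$. Its expectation under the circuit is within $2^{-n}$ of $\mathbb E\phi_0+\hat\phi_1(S)$. Answer every query with $\mathbb E\phi_0$. By Parseval's identity, for tolerance $\tau\ge2^{1-n}$ this answer is valid for all but $4/\tau^2$ sets $S$.

The resulting predictor does not depend on $S$, and it is accurate for at most one $S$. A successful learner making $q$ queries therefore satisfies
$$4q/\tau^2+1\ge\tfrac23\tbinom nk .$$
The circuit size is $O_k(n)$ and the required accuracy depends only on $k$. Taking $k$ large contradicts any fixed polynomial bound.

**Juntas under (H1).** Suppose the library is learnable, and let $f$ be a $k$-junta. Encode its examples and learn to error $2^{-k}/32$. Thresholding gives a Boolean function that differs from $f$ with probability at most $2^{-k}/8$.

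Flipping a relevant coordinate changes $f$ with probability at least $2^{1-k}$, and flipping an irrelevant one never does. Estimating these probabilities on the hypothesis identifies the relevant coordinates. The exponent of $n$ in the running time does not depend on $k$.

**Juntas under (H2).** We first isolate a Fourier coefficient, as in Feldman et al. (2009). Draw a uniform matrix $M\in\mathbb F_2^{(k+1)\times n}$. With probability at least $\frac12$, it is injective on vectors supported on the relevant coordinates. Fix $a\in\mathbb F_2^{k+1}$. For each example $(z,f(z))$, draw a fresh uniform $u\in\mathbb F_2^{k+1}$ and set
$$Z_i=z_i(-1)^{(M^\top u)_i},\qquad \xi=f(z)(-1)^{a\cdot u}.$$
Then $Z$ is uniform and
$$\mathbb E[\xi\mid Z]=\sum_{S:\,M1_S=a}\hat f(S)\chi_S(Z).$$
The coefficients $\hat f(S)$ are multiples of $2^{1-k}$. Enumerate $a$, the size $|S|\le k$, and the value of $\hat f(S)$, negating $\xi$ if that value is negative. There are $O_k(1)$ choices. If $M$ is injective as above, every nonempty $S$ with $\hat f(S)\ne0$ yields an $(S,|\hat f(S)|)$-parity source under one of them.

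Apply $E$ and $Q_\pm$ to this source, run the learner, and recover $S$ as above. This procedure takes time $t=O_k(n^c)$, with $c$ independent of $k$. Each example it uses is within $2^{-n}$ of an example from a true circuit.

The tables of $E$ and $Q_\pm$ may be irrational, but their number of entries is independent of $k$. Enumerate them on a grid whose mesh is a small constant times $1/(nt)$, and stop every run after time $t$. At the nearest grid point, the law of the whole run changes by at most $0.01$ in total variation. The exponent of $n$ is still independent of $k$.

Repeat everything $O_k(1)$ times. Test each candidate set by estimating its Fourier coefficient to within $2^{-k-1}$, and keep it if the estimate exceeds $2^{-k}$ in absolute value. With probability at least $2/3$, the union of the kept sets is exactly the set of relevant coordinates. This contradicts the junta hypothesis. □

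### A.2 Proof of Theorem 3.2

#### The four families are learnable

For a linear library, linearity of expectation shows that $P_C(1\mid x)$ is affine in $x$, even when positions share parents. An affine map from $\{0,1\}^n$ to $[0,1]$ has coefficient $\ell_1$-norm at most 2. Apply Lemma A.1(b).

For a conjunctive library, each position is a conjunction of covariates and independent coins. Hence $P_C(1\mid x)=c\prod_{i\in I}x_i$. Apply Lemma A.1(c) to the event $Y=1$ and the tests $x_i=1$. The predictor $c\prod_{i\in\hat I}x_i$ has mean squared error at most
$$\Pr\Big(Y=1,\ \prod_{i\in\hat I}X_i=0\Big)\le\epsilon$$
in each output coordinate. Select $c$ from a grid and rescale $\epsilon$. The disjunctive case is dual. These three learners use only statistical queries.

For a library of parity type, the label is an affine function over $\mathbb F_2$ of covariates and independent fair coins. It is either a fair coin for every $x$ or a deterministic affine function of $x$. Select between the constant $\frac12$ and a consistent affine function found by Gaussian elimination, if one exists.

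#### Every other library is hard

Assume $\mathcal B$ lies in none of the four families. We use *formulas*, that is, trees of mechanisms whose leaves are variables or the constants 0 and 1. Distinct subtrees are independent given the variables. The acceptance probability is therefore the composition of the multilinear polynomials. Except in Case 2, the encoder supplies each bit, its negation and both constants.

Let $\mathcal U$ be the set of nonconstant maps computed by formulas with exactly one variable leaf. These are affine maps of $[0,1]$ into itself, and $\mathcal U$ is closed under composition.

**Case 1: every map in $\mathcal U$ has slope $\pm1$.**

At adjacent Boolean inputs, the values of a mechanism differ by 0 or 1. If one value lies in $(0,1)$, connectivity of the cube makes the mechanism constant. So every mechanism is deterministic or a coin.

We use the following consequence of Post's classification. A set of Boolean functions together with both constants generates both AND and OR, unless its nonconstant members are all conjunctions, all disjunctions or all affine over $\mathbb F_2$.

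In the first two exceptions, $\mathcal B$ is conjunctive or disjunctive. In the third, it is linear unless some gate restricts to a two-input parity. Feeding a coin of bias $c$ into that parity gives slope $\pm(1-2c)$. Hence $c\in\{0,\frac12,1\}$, and $\mathcal B$ is of parity type.

All these possibilities were excluded. Thus AND and OR are available, and disjunctive normal form gives (H1).

For the remaining cases, fix $T\in\mathcal U$ with slope $\lambda$, where $0<|\lambda|<1$. Let $r\in[0,1]$ be its unique fixed point. Since $\mathcal B$ is not linear, some mechanism has a nonzero mixed second derivative at a Boolean point. Fixing its other arguments gives a formula
$$h(p,q)=e+d(p-p_0)(q-q_0),\qquad d\ne0,\tag{2}$$
for real numbers $e,p_0,q_0$.

**Case 2: every map in $\mathcal U$ fixes $r$.**

Let $K$ be the set of values of formulas without variables. It contains $0,1,T(0),T(1)$, so $|K|\ge3$. For a mechanism $g$ and a relevant argument $x_i$, write
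$$g-r=(x_i-r)\,a(x_{-i})+b(x_{-i}),\qquad a\not\equiv0 .$$
Substitute values from $K$ for $x_{-i}$. Either $a=0$, or the resulting map lies in $\mathcal U$ and so $b=0$. The polynomial $ab$ has degree at most two in each variable and vanishes on this grid. Therefore $ab\equiv0$, and so $b\equiv0$.

Thus $x_i-r$ divides $g-r$ for every relevant $i$. By multilinearity, every mechanism has the form
$$g=r+c\prod_{i\in I}(x_i-r).$$
The values $r=0$ and $r=1$ give excluded families, so $0<r<1$.

Chaining copies of $h$ and then copies of $T$ computes $r+\gamma\prod_{i\in S}(x_i-r)$, where $\gamma\ne0$ is as small as we wish. Let the encoder supply both constants and a bit $x_i$ that equals 1 with probability $r+r(1-r)Z_i$. Bayes' rule gives $\mathbb E[Z_i\mid x_i]=x_i-r$. Choose $Q_\pm(1)=r\pm\gamma/\beta$, which are probabilities for small $\gamma$. By (1), condition (H2) holds with no error.

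**Case 3: some $T'\in\mathcal U$ does not fix $r$.**

The maps $G=T\circ T'$ and $G'=T'\circ T$ have equal slopes. They differ at $r$, since $T$ does not fix $T'(r)$. Hence $T_0=G\circ G$ and $T_1=G\circ G'$ have a common slope $\sigma\in(0,1)$, and $T_1-T_0$ is a constant $\Delta\ne0$. For an infinite bit string $b$, define
$$c(b)=\lim_{\ell\to\infty}T_{b_0}\circ\cdots\circ T_{b_{\ell-1}}(0)=\frac{T_0(0)}{1-\sigma}+\Delta\sum_{j\ge0}b_j\sigma^j .\tag{3}$$
Let $\mathcal K$ be the infinite set of these values.

A *limit formula* is a finite formula whose leaves may also be independent hidden coins with biases in $\mathcal K$. Truncating (3) realizes such a coin to error $\sigma^\ell$ with $O(\ell)$ gates. Any fixed limit formula is therefore approximated to error $2^{-n}$, on every input, by a circuit of size $O(n)$. It suffices to satisfy (H2) exactly with limit formulas.

**Lemma A.2 (An interval of coins).** There is an interval $J$ of positive length such that every $c\in J$ is the value of a limit formula without variables.

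*Proof.* Choose an integer $m\ge2/\sigma$ and let
$$\Phi(c_1,\ldots,c_m)=h(c_1,h(c_2,\ldots,h(c_{m-1},c_m)\ldots)).$$
Its top coefficient is $d^{m-1}$, so all its partial derivatives are nonzero polynomials. Since $\mathcal K$ is infinite, they are all nonzero at some point of $\mathcal K^m$.

Fix the first $j_0$ digits of each coordinate to agree with that point. For large $j_0$, on the box spanned by all continuations, each $\partial_i\Phi$ has constant sign and magnitude in $[s_i,2s_i]$ for some $s_i>0$.

For $j\ge j_0$, call digit $j$ of coordinate $i$ *on* when it takes the value that makes $\Phi$ larger. Whatever the other free digits are, turning it on increases $\Phi$ by an amount in $[w_{ij},2w_{ij}]$, where $w_{ij}=s_i|\Delta|\sigma^j$.

Leave off all digits of weight greater than $\min_iw_{ij_0}$. List the other weights as $w_1\ge w_2\ge\cdots$. For each $t$, every coordinate has a digit with weight in $[\sigma w_t,w_t)$. Consequently,
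$$\sum_{t'>t}w_{t'}\ge m\sigma w_t\ge2w_t .\tag{4}$$

Let $\Phi_0$ be the value with all free digits off, and let $J=[\Phi_0,\Phi_0+\sum_tw_t]$. Given $c\in J$, go through the digits in order, turning each on if this keeps $\Phi\le c$.

We claim that before step $t$, the residual $c-\Phi$ lies in $[0,\sum_{t'\ge t}w_{t'}]$. If digit $t$ is turned on, the residual falls by at least $w_t$. If it is not, the residual is less than $2w_t$, and (4) applies. This proves the claim by induction. The residual tends to zero, so the limiting digits give $\Phi=c$. □

**Lemma A.3 (A symmetric gate).** Some limit formula, reading each of two variables once, computes
$$H(p,q)=e+d'(p-\rho)(q-\rho),\qquad d'\ne0,\quad\rho\ne e .$$

*Proof.* Define $\overline{\mathcal U}$ like $\mathcal U$, but with limit formulas, and view its members as affine bijections of $\mathbb R$. For $s\in\mathbb R$, let
$$O(s)=\{A^{-1}(s):A\in\overline{\mathcal U}\}.$$
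This set is closed under the inverse of every map in $\overline{\mathcal U}$. We first show that it contains a half-line.

For $c\in J\setminus\{q_0\}$, let $R_c\in\overline{\mathcal U}$ be the map $p\mapsto T(h(p,c))$ composed with itself. Its slope is $\lambda_c=\lambda^2d^2(c-q_0)^2\in(0,1)$. Its fixed point $r_c$ is continuous in $c$.

Fix an interior point $c_0\ne q_0$ of $J$. We may assume $s\ne r_{c_0}$. Indeed, $T$ and $T'$ have no common fixed point, so otherwise we can replace $s$ by $T^{-1}(s)$ or $T'^{-1}(s)$. Suppose $s>r_{c_0}$, the other case being symmetric. Choose an interval around $c_0$ that avoids $q_0$ and on which $s>r_c$. On this interval,
$$F_j(c):=R_c^{-j}(s)=r_c+\lambda_c^{-j}(s-r_c)$$
is continuous and increases to infinity with $j$.

Pick $c',c''$ in the interval with $\lambda_{c'}<\lambda_{c''}$. For all large $j$, we have $F_j(c')>F_{j+1}(c'')$. By the intermediate value theorem, $O(s)$ contains $[F_j(c''),F_{j+1}(c'')]$. These intervals cover a half-line.

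Next we show that $O(p_0)$ and $O(q_0)$ contain half-lines in a common direction. If $\overline{\mathcal U}$ has a decreasing map, closure under its inverse gives both directions for both sets.

Otherwise all its maps are increasing. Fixing either argument of (2) to 0 or 1 then gives a nonnegative slope. If $d>0$, this forces $p_0,q_0\le0$. The inverse of an increasing affine self-map of $[0,1]$ preserves $(-\infty,0]$, so both half-lines point left. If $d<0$, then $p_0,q_0\ge1$, and both point right for the same reason.

Choose $\rho\in O(p_0)\cap O(q_0)$ with $\rho\ne e$. Take $A,B\in\overline{\mathcal U}$ with $A(\rho)=p_0$ and $B(\rho)=q_0$. Then $H(p,q)=h(A(p),B(q))$ has the required form. □

We now iterate Example 2.1. Suppose limit formulas $(F,\bar F)$ take the values $(u,v)$ or $(v,u)$ according to the parity of some bits, where $u\ne v$. A bit and its negation provide the base case. For a new bit $x$, use fresh copies of the subformulas to form
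$$F'=H\big(H(F,x),H(\bar F,\bar x)\big),\qquad \bar F'=H\big(H(F,\bar x),H(\bar F,x)\big).$$
Since $H$ is symmetric, flipping $x$ or flipping the old parity exchanges $F'$ and $\bar F'$. Their two values are
$$u'=H(H(u,1),H(v,0)),\qquad v'=H(H(u,0),H(v,1)).$$
Expanding gives
$$u'-v'=d'^2(e-\rho)(u-v)\ne0 .$$
Thus, for every $k$, a limit formula of size $O_k(1)$ computes $\alpha+\gamma\chi_S(z)$ with $\gamma\ne0$.

The fixed point of $T_0\circ T_1$ lies strictly between the distinct fixed points of $T_0$ and $T_1$, and so lies in $(0,1)$. Applying this map repeatedly sends $\alpha$ to that point and sends $\gamma$ to zero through nonzero values. Eventually $Q_\pm(1)=\alpha\pm\gamma/\beta$ are probabilities. This proves (H2) and completes part 1.

For part 2, it remains to consider a library of parity type that is not linear. It has a gate that restricts to a two-input parity, so it computes every parity up to sign. This is the case $\beta=1$ of (H2), which suffices for the query lower bound in Section A.1. □

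### A.3 Proof of Theorem 4.2

We use the following result of Condon and Lipton (1989), in the form given by Madani et al. (2003). Consider a probabilistic finite automaton with rational transitions, states $\mathcal Q$, initial state $q_0$ and accepting set $\mathcal F$. Let $\operatorname{acc}(w)$ be its probability of accepting a word $w$. No algorithm distinguishes the cases

- **Yes:** $\operatorname{acc}(w)>3/4$ for some $w$;
- **No:** $\operatorname{acc}(w)\le1/4$ for all $w$.

From an automaton we compute a library that is hard in the first case and SQ-learnable in the second. Both claims of the theorem then follow from Proposition 2.3.

**The library.** The vocabulary consists of an error symbol $\bot$ and four disjoint types.

| Type | Symbols |
|---|---|
| bit | $0,1$ |
| tally | $U_0,U_1,S_0,S_1,D$ |
| control | $\mathcal Q\cup\{\mathsf{init},\mathsf{tune},\mathsf{high},\mathsf{low}\}$ |
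| result | $u_0,u_1,s_0,s_1,d$ |

Every mechanism returns $\bot$ if an argument is $\bot$ or has the wrong type. On valid arguments, the mechanisms act as follows.

1. *Step* maps a tally and a bit $b$ to a tally. From $U_p$, it moves with equal probability to $S_b$ or to $U_{p\oplus b\oplus\nu}$, where $\nu$ is a coin of bias $\frac14$. From $S_a$, it moves with equal probability to $S_a$ or $D$. It fixes $D$.
2. The *control mechanisms* are unary and fix all control symbols not mentioned. Each letter of the automaton acts on $\mathcal Q$ by its transition matrix. *Start* sends $\mathsf{init}$ to $\mathsf{tune}$ with probability $\frac47$, and otherwise to $\mathsf{low}$. With probability $\frac12$, the mechanism $\tau_0$ sends $\mathsf{tune}$ to $\mathsf{high}$, and $\tau_1$ sends $\mathsf{tune}$ to $q_0$. Otherwise they leave it unchanged.
3. *Read* maps a tally and a control symbol to a result. It draws a coin $\zeta$ whose bias is 1 on $\mathcal F$, is 0 on $\{\mathsf{init},\mathsf{low}\}$, and is $\frac34$ on all other control symbols. It sends $U_p$ to $u_p$, $S_a$ to $s_{a\oplus\zeta}$, and $D$ to $d$.

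Start a tally at $U_p$ and feed it $\ell$ bits, of which $N$ are ones. It remains in $\{U_0,U_1\}$ with probability $2^{-\ell}$. For each $j$, it records bit $j$ and survives to the end with probability $2^{-\ell}$.

Now read the tally with an independent control position, and let $\theta=\Pr(\zeta=1)$. Then
$$\begin{aligned}
\Pr(u_{p'})&=2^{-\ell-1}\big(1+(-1)^{p+p'+N}2^{-\ell}\big),\\
\Pr(s_1)&=2^{-\ell}\big(\theta\ell+(1-2\theta)N\big),\\
\Pr(s_0)&=\ell2^{-\ell}-\Pr(s_1),\qquad \Pr(d)=1-(\ell+1)2^{-\ell}.
\end{aligned}\tag{5}$$
The unread tally has the same law, with $\theta=0$ and capital letters.

**Yes implies hard.** Fix $w$ with $\operatorname{acc}(w)>\frac34$. From $\mathsf{init}$, apply Start, then $\tau_{b_1},\ldots,\tau_{b_m}$, then the letters of $w$. With $t=\sum_jb_j2^{-j}$, this gives
$$\theta=\frac{3+t\operatorname{acc}(w)}7 .$$
Take the $b_j$ from the binary expansion of $1/(2\operatorname{acc}(w))$. Then $|\theta-\frac12|\le2^{-m}$.

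Encode $z_i$ as $((1-z_i)/2,\,0,\,U_0,\,\mathsf{init})$. Start a tally at $U_0$, feed it the $k$ bits indexed by $S$, and pad with zero bits until $2^{-\ell}\le\beta$. Define
$$Q_\pm(u_{p'})=2^{-\ell-1}\big(1\pm(-1)^{p'}2^{-\ell}/\beta\big),\qquad Q_\pm(s_0)=Q_\pm(s_1)=\ell2^{-\ell-1},$$
with the remaining mass on $d$. At $\theta=\frac12$, the law (5) is exactly $P_S(\cdot\mid x)$. Taking $m=n+2$ gives (H2) with a circuit of size $O_{k,\beta}(n)$.

**No implies SQ-learnable.** We first show that every chain of control mechanisms, started at any control symbol, satisfies
$$|1-2\theta|\ge1/14 .\tag{6}$$
The set $\mathcal Q\cup\{\mathsf{tune},\mathsf{high}\}$ is closed under these mechanisms, so a chain started there has $\theta\ge\frac34$. A chain started at $\mathsf{low}$ has $\theta=0$. So does a chain started at $\mathsf{init}$ that never uses Start.

In the remaining case, the chain enters $\mathcal Q$ with probability at most $\frac47$, always at $q_0$. Given the time of entry, it then reads a fixed word, which it accepts with probability at most $\frac14$. Hence $\theta\le\frac37+\frac14\cdot\frac47\cdot\frac14=\frac{13}{28}$. This proves (6).

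Next take an arbitrary circuit, and keep only the label and its ancestors. If one mechanism feeds an argument of the wrong type, the label is always $\bot$. Otherwise, since no mechanism produces a bit or accepts a result, the circuit has one of three forms:

- a possibly empty control chain on a covariate $x_j$;
- a tally chain on a covariate $x_i$, whose bits are covariates;
- Read applied to one possibly empty chain of each kind.

In the last form the chains share no mechanism, so they are independent given $x$.

The learner tries all pairs $(i,j)$ and splits the domain into $|\mathcal V|^2$ cells by the value of $(x_i,x_j)$. Consider the correct pair, one cell, and an accuracy $\delta>0$. If the label is always $\bot$ on this cell, a constant candidate suffices. Otherwise, $Y\ne\bot$ exactly when all covariates used as bits have type bit.

Apply Lemma A.1(c) to these type tests and the event that $X$ lies in the cell and $Y\ne\bot$. It gives a subset $G$ of the cell on which $Y\ne\bot$. Predicting $\bot$ on the rest of the cell costs $O(\delta)$.

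On $G$, the conditional law is either constant or given by (5), read or unread, with fixed $\ell,p,\theta$. If it is constant, or if $(\ell+1)2^{-\ell}\le\delta$, some constant from a $\delta$-grid has error $O(\delta)$.

Otherwise, consider $a(x)=\Pr(Y\in\{S_1,s_1\}\mid x)$. On $G$, this is affine in the features $1_{x_m=1}$, with coefficient $\ell_1$-norm at most 2. By (6), its values at distinct counts $N$ differ by at least
$$\kappa=\frac{\delta}{14(L+1)} .$$
Use Lemma A.1(b) to find $\hat a$ with squared error at most $\delta\kappa^2/16$ on $G$. Then $|\hat a-a|<\kappa/4$ on $G$, except on a set of probability at most $\delta$.

Enumerate $\ell\le L$, the bit $p$, whether the tally is read, and $\theta'$ on a grid of mesh $\kappa/8$. For each choice, let $\hat N(x)\in\{0,\ldots,\ell\}$ minimize
$$\big|\hat a(x)-2^{-\ell}(\theta'\ell+(1-2\theta')\hat N)\big|,$$
and predict with (5).

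For the correct discrete choices and the nearest $\theta'$, each modelled value is within $\kappa/8$ of its true value. Outside the exceptional set, the true count is at distance less than $3\kappa/8$, and every other count is at distance more than $5\kappa/8$. So $\hat N=N$ there, and the candidate has error $O(\delta)$ on the cell.

The number of cells is fixed, so combining candidates across cells gives a polynomial list. With $\delta$ a small constant multiple of $\epsilon/|\mathcal V|^2$, Lemma A.1(a) selects a predictor of error at most $\epsilon$. □

### A.4 Proof of Proposition 4.3

Fix a symbol $o$. Every function on $\mathcal V^n$ has a unique expansion in products $\prod_{i\in I}1_{x_i=a_i}$ with all $a_i\ne o$. The coefficients are mixed differences of order $|I|$. If the degree of a circuit is at most $D$, only $O(n^D)$ products occur, with coefficients at most $2^D$ in absolute value. Lemma A.1(b) then learns each output probability.

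Suppose the degree is unbounded. A nonzero mixed difference implies a nonzero one of every lower order, once the other coordinates are suitably fixed. Let the encoder list $\varphi(z_i)$ for all maps $\varphi:\{\pm1\}\to\mathcal V$. For every $k$, some circuit then has an output law $f(z)$, $z\in\{\pm1\}^k$, with $R:=\hat f([k])\ne0$. Put $\bar Q=\hat f(\emptyset)$.

Each shift $f(s_1z_1,\ldots,s_kz_k)$ is also computed by a circuit. A balanced tree of selectors averages the $2^{k-1}$ shifts with $\prod_is_i=1$, giving $\bar Q+R\chi_{[k]}(z)$. Averaging all $2^k$ shifts gives $\bar Q$.

Mixing with $\bar Q$ a further $j$ times gives $\bar Q+2^{-j}R\chi_{[k]}(z)$. Since $\bar Q\pm R$ are distributions, so are $Q_\pm=\bar Q\pm2^{-j}R/\beta$ when $2^{-j}\le\beta$. This is (H2). □

### A.5 Proof of Proposition 4.4

A *polynomial operation* is a function computed by a circuit with constants. It is *absorbing* at $(a_1,\ldots,a_k)$ if it takes one fixed value whenever $x_i=a_i$ for some $i$. We use two published facts about finite algebras with finitely many operations and a Mal'cev term.

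1. If the nonconstant absorbing polynomial operations have bounded arity, the algebra is a direct product of nilpotent algebras of prime-power order (Kearnes, 1999; Aichinger and Mudrinski, 2010).
2. If the algebra is nilpotent of order $p^m$, it can be identified with $\mathbb F_p^m$ so that, for some $D$, every polynomial operation is a sum of functions of at most $D$ arguments (Aichinger, 2019).

Suppose the algebra has the stated decomposition. Circuits act separately on the factors. By fact 2, each output coordinate is linear over some $\mathbb F_p$ in $O(n^D)$ indicator features. Gaussian elimination finds a consistent hypothesis in a class of size $\exp(O(n^D))$, so $O(n^D/\epsilon)$ examples suffice.

Otherwise, fact 1 gives nonconstant absorbing operations of unbounded arity. Fixing surplus arguments gives, for every $k$, an operation $c$ that is absorbing at some $(a_1,\ldots,a_k)$ with value $o_-$, and has $c(b_1,\ldots,b_k)=o_+\ne o_-$ for some $b$.

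Use the encoder of Section A.4. For $s\in\{\pm1\}^k$, feed $c$ the symbol $b_i$ when $z_i=s_i$ and $a_i$ otherwise. The output is $o_+$ at $z=s$ and $o_-$ elsewhere. The operation $(x,y)\mapsto m(x,o_-,y)$ has $o_-$ as a two-sided identity. Use it to combine these circuits over all $s$ with $f(s)=1$. The result outputs $o_{f(z)}$, which is (H1). □

## B Related work

**Algebraic classifications.** Dalmau (1999) is the closest predecessor. Chen and Valeriote (2015) classify learnability for solution sets of conjunctive queries, where the building blocks are relations. For groups, the hard side of Proposition 4.4 corresponds to the theorem of Barrington et al. (1990) that programs over non-nilpotent groups compute every Boolean function. Learning over nilpotent groups was treated by Gavaldà et al. (2006).

**Probabilistic circuits.** Angluin et al. (2009) learn probabilistic circuits by intervening on internal wires. Our learners see only covariates and labels. Feldman and Kothari (2014) relate distribution-free learning of coverage functions, which are mixtures of disjunctions, to learning disjoint DNF. This is close to the noisy-OR case, but their mixture weights are free, whereas ours must be generated by a fixed library. The two-rail parity recursion is a standard device. Lemma A.2 is a nonlinear form of the classical fact that sums of enough self-similar Cantor sets contain an interval (see Astels, 2000).

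**Undecidable learnability.** Ben-David et al. (2019) prove a set-theoretic independence result, and Caro (2023) proves undecidability for hypothesis classes described by programs. Those results concern whether finitely many examples suffice. In Theorem 4.2, every library has polynomial sample complexity and is given by finite tables. The undecidable property is computational efficiency.

## C Limitations

1. **Complexity assumption.** The time lower bounds rely on the junta hypothesis. The reductions, the upper bounds and the statistical-query results are unconditional.
2. **Learning model.** We allow arbitrary covariate distributions and require every accuracy $\epsilon>0$. Unlike Dalmau's deterministic theorem, our lower bounds do not cover membership queries.
3. **Scope of undecidability.** The vocabulary in Theorem 4.2 is part of the input, and the constructed tables are stochastic and contain zeros. We do not settle decidability for three symbols, for general deterministic libraries, or for strictly positive libraries over larger vocabularies.
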